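\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cov}{\operatorname{Cov}}

\title{Experimental Design for Partially Observed Markov Decision Processes without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much of the past must be remembered to design an experiment on a finite Partially Observed Markov Decision Process. Thorbergsson and Hooker showed that, under a strong mixing condition, the Fisher Information can be approximated and nearly maximized using a window of recent observations. We remove the mixing condition. In every finite model, at all but countably many parameter values, their Partial Observation Fisher Information, averaged over window lengths, approximates the Fisher Information per observation uniformly over horizons and control policies. At these values finite-state controllers approach the best possible information rate. An example shows that the exceptional set can be dense, that no general rate exists, and that the averaging cannot be omitted. When mixing does hold, we reduce the bound on the loss of their dynamic program from order $T^2\rho^{m/2}$ to order $Tm\,(\rho/(2-\rho))^m$, which is optimal up to the factor $m$.
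\end{abstract}

\section{Introduction}

An experimenter who can steer a hidden Markov chain can also influence how much its observations say about an unknown parameter. The natural model is a Partially Observed Markov Decision Process (POMDP), with hidden states $x_t$, observations $y_t$ and controls $u_t$. The natural objective is the Fisher Information $FI$ that an experiment of length $T$ carries about the parameter $\theta$. Both this objective and its optimal policy involve the whole observed history, so in practice some of that history has to be discarded.

Hooker, Lin and Rogers (2015) chose controls by maximizing the information of the fully observed process. Thorbergsson and Hooker (2012) worked with the observations themselves, replacing the history by its last $m+1$ observations. This gives the Partial Observation Fisher Information $POFI_m$. Under a strong mixing condition with constant $\rho<1$, their two main theorems are
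\begin{equation}\label{old}
|FI-POFI_m|\le c_1(T-1-m)\rho^{m/2},\qquad FI_T^*-FI(u_m^*)\le c_2T(T+1)\rho^{m/2}.
\end{equation}
Here $FI_T^*$ is the best possible information and $u_m^*$ is the policy found by dynamic programming on windows. The mixing condition, adapted from Capp\'e, Moulines and Ryd\'en (2005), requires every state to have the same possible successors under a given control. It excludes nearest-neighbour dynamics, periodic chains and hidden traits that never change.

Later work on finite windows mostly concerns a bounded reward of the state and control. It assumes filter stability (Kara and Y\"uksel, 2022; Demirci, Kara and Y\"uksel, 2024; Jordan and Kamgarpour, 2026) or observability (Golowich, Moitra and Rohatgi, 2022). For such rewards, and with no further assumption, Rosenberg, Solan and Vieille (2002) showed that the long-run value exists, and Chatterjee, Saona and Ziliotto (2022) showed that finite-state controllers approach it. These results do not apply directly to Fisher Information. Its one-step reward involves the derivative of the filter, which can be unbounded when the chain does not mix. Recent work on information-based design for systems with memory still assumes that the scores forget geometrically (Shi, Wang, Johansson and Rojas, 2026). We know of no earlier approximation of $FI$ that is uniform over policies and needs no assumption on the dynamics.

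We make three contributions. (i) We prove approximation and finite-memory design theorems for every finite POMDP, outside a countable set of parameter values (Theorems \ref{approx} and \ref{design}). (ii) Under the original mixing condition we improve both bounds in \eqref{old}, obtaining the optimal exponential rate and the optimal dependence on $T$ (Theorem \ref{mix}). (iii) We show by example that the qualifications in (i) are needed (Theorem \ref{limits}).

Section \ref{sec:frame} states the positive results and Section \ref{sec:ex} gives the examples. The positive results are proved in Appendix \ref{app:A}, using a proposition on hidden Markov models that is established in Appendix \ref{app:B}.

\section{Framework and Assumptions}\label{sec:frame}

The state, observation and control spaces $\mathcal X,\mathcal Y,\mathcal U$ are finite, and $K=|\mathcal X|$. The probabilities $p(x'|x,u,\theta)$ and $p(y|x,\theta)$ are differentiable in $\theta$ on an open interval. Any of them may be zero. The initial state has a known law $\nu_0$. A policy chooses $u_t$ from $y_{0:t}$ and $u_{0:(t-1)}$, possibly at random, and is held fixed when we differentiate in $\theta$.

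We call $a=(u,y)$ a \emph{letter} and write $a_t=(u_{t-1},y_t)$. Define the matrices
\[
M_a(x,x')=p(x'|x,u,\theta)\,p(y|x',\theta),\qquad M_w=M_{a_1}\cdots M_{a_n}\quad\text{for a word } w=a_1\cdots a_n .
\]
A dot denotes $\partial/\partial\theta$. A nonnegative differentiable function has derivative zero where it vanishes. Hence at each $\theta$ there is a finite $\Phi$ with $|\dot M_a|\le\Phi M_a$ entrywise and $|\dot p(y|x)|\le \Phi\, p(y|x)$.

\subsection{Partial Observation Fisher Information}

Fix a prior $\nu$ with full support, to be placed on the first state of each window. The exact and truncated scores are
\[
s_t=\frac{\partial}{\partial\theta}\log p(y_{t+1}|y_{0:t},u_{0:t},\theta),\qquad
s_t^m=\frac{\partial}{\partial\theta}\log p(y_{t+1}|y_{(t-m):t},u_{(t-m):t},\nu,\theta),
\]
where $s_t^m=s_t$ if $t\le m$. With expectations taken under the true process,
\[
FI=E\sum_{t=0}^{T-1}s_t^2,\qquad POFI_m=E\sum_{t=0}^{T-1}(s_t^m)^2,\qquad
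\overline{POFI}_m=\frac1{m+1}\sum_{k=0}^m POFI_k .
\]
The averaged criterion uses the same window of data as $POFI_m$. Its error is at most $\varepsilon_m(\theta)T$, where
\[
\varepsilon_m(\theta)=\sup_{T\ge1}\ \sup_{\text{policies}}\ \frac{1}{(m+1)T}\sum_{k=0}^m|FI-POFI_k| .
\]

Once $y_0$ has been seen, a deterministic policy is a \emph{tree}: a map $\mu$ from finite strings of observations to $\mathcal U$. Let $W_n(\mu)$ be the set of $|\mathcal Y|^n$ words of length $n$ whose controls agree with $\mu$, and let $W(\mu)=\bigcup_{n\ge0}W_n(\mu)$. If the initial state has law $\pi$, a word $w\in W(\mu)$ has probability $\pi M_w\one$.

\begin{definition}\label{regular}
The value $\theta$ is \emph{regular} if the following holds for every tree $\mu$. Whenever a row vector $v$ satisfies $vM_w\one=0$ for all $w\in W(\mu)$, there is a row vector $v'$, vanishing wherever $v$ does, such that $v\dot M_w\one=v'M_w\one$ for all $w\in W(\mu)$.
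\end{definition}

Informally, initial laws that cannot be told apart at $\theta$ can be adjusted so that this remains true to first order near $\theta$. The condition holds trivially if every tree distinguishes all initial laws. It also holds automatically at nearly every parameter value.

\begin{theorem}\label{approx}
In every finite POMDP, all but countably many $\theta$ are regular. At each regular $\theta$,
\begin{equation}\label{scores}
\lim_{m\to\infty}\ \sup_{T\ge1}\ \sup_{\text{policies}}\ \frac1{(m+1)T}\sum_{k=0}^m\sum_{t=0}^{T-1}E(s_t-s_t^k)^2=0,
\end{equation}
and consequently $\varepsilon_m(\theta)\to0$.
\end{theorem}

The proof is in Appendices \ref{sec:reg} and \ref{sec:bounds}. Neither the hidden chain nor the filter is required to forget its initial condition. We show instead that, over a long block, the score computed with both end states revealed is close to a statistic of the observations that has mean zero from every initial state. Sums of such statistics are martingales whatever the hidden chain remembers.

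\subsection{Finite-Memory Designs}

A \emph{finite-state controller} is a deterministic automaton with finitely many states. It reads the observations one at a time and chooses the control from its current state. It does not know $T$.

\begin{theorem}\label{design}
Let $\theta$ be regular.
\begin{enumerate}
\item[(i)] A policy maximizing $\overline{POFI}_m$ has $FI\ge FI_T^*-2\varepsilon_m(\theta)T$.
\item[(ii)] The limit of $FI_T^*/T$ exists.
\item[(iii)] For each $\epsilon>0$ there is a finite-state controller with $FI\ge FI^*_T-\epsilon T$ for all sufficiently large $T$.
\end{enumerate}
\end{theorem}

The proof, in Appendix \ref{sec:best}, uses Theorem \ref{approx} to reduce the problem to one with a bounded reward. Part (iii) can fail at a value that is not regular; see Section \ref{sec:stop}.

\subsection{Rates under Mixing}

The mixing condition behind \eqref{old} is $\varsigma^-(y)K^u(y,x')\le M_{(u,y)}(x,x')\le\varsigma^+(y)K^u(y,x')$ for some kernels $K^u$, with $\rho=\max_y\{1-\varsigma^-(y)/\varsigma^+(y)\}$. We use only the following consequence.

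\begin{assumption}\label{A}
For some $\rho<1$, $M_a(x,x')\ge(1-\rho)M_a(\tilde x,x')$ for all $a,x,\tilde x,x'$.
\end{assumption}

Let $\tilde E$ denote expectation when $y_{t+1}$ is drawn from the truncated predictive law that defines $s_t^m$. The dynamic program of Thorbergsson and Hooker sets $V_T=0$ and
\begin{equation}\label{dp}
V_t(y_{(t-m):t},u_{(t-m):(t-1)})=\max_{u_t}\tilde E\big[(s_t^m)^2+V_{t+1}\big].
\end{equation}
The policy $u_m^*$ uses a maximizing control at each step.

\begin{theorem}\label{mix}
Suppose Assumption \ref{A} holds at $\theta$, which need not be regular. Put $\tau=\rho/(2-\rho)$ and $c=\Phi^2(1-\tau)^{-5}$. For $m<T$ and every policy,
\[
|FI-POFI_m|\le48c\,(T-1-m)(m+1)\tau^m .
\]
Moreover
\[
0\le FI_T^*-FI(u_m^*)\le120c\,T(m+1)\tau^m .
\]
\end{theorem}

The proof is in Appendix \ref{sec:mixproof}. The loss per observation is now bounded independently of $T$. The exponent $\log(1/\tau)$ is more than twice that in \eqref{old}, and the ratio tends to four as $\rho\to1$. The constant involves a higher power of $1/(1-\rho)$ than $c_1$ and $c_2$ do. Section \ref{sec:sharp} shows that neither $\tau$ nor the linear dependence on $T$ can be improved. The number $\tau$ is the contraction coefficient of Birkhoff (1957), whose use in filtering goes back to Atar and Zeitouni (1997) and Le Gland and Mevel (2000).

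\section{Discrete Examples}\label{sec:ex}

\subsection{A tunable register}

\begin{theorem}\label{limits}
There is a finite POMDP with $\theta\in(0,1)$ that has the following properties.
\begin{enumerate}
\item[(i)] At every dyadic rational, $\inf_m\varepsilon_m(\theta)>0$.
\item[(ii)] For any sequence $\delta_m\to0$ there is a dense set of regular $\theta$ at which $\varepsilon_m(\theta)>\delta_m$ infinitely often, and at which
\[
\Gamma_m(\theta):=\sup_{T}\sup_{\text{policies}}\frac{POFI_m-FI}{T}
\]
is unbounded in $m$.
\end{enumerate}
\end{theorem}

Thus in Theorem \ref{approx} the exceptional set can be dense, no rate can be given, and $\overline{POFI}_m$ cannot be replaced by $POFI_m$.

\begin{proof}
The state consists of a fixed sign $\xi$, a register $r\in\{0,1\}$, and the latest output. Only the output is observed. Initially $\xi$ is uniform and the other two coordinates are $0$. The prior $\nu$ is uniform. There are four controls.
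\begin{itemize}
\item \emph{Write $0$} and \emph{write $1$} overwrite $r$ by that digit with probability $1/2$, and output $0$.
\item \emph{Test} outputs a sign with mean $\xi(\theta-r)/2$, and then sets $r=0$.
\item \emph{Reveal} outputs $\xi$.
\end{itemize}
Let $\theta_0=\sum_{i=1}^d e_i2^{-i}$ with digits $e_i\in\{0,1\}$. A \emph{cycle} writes $e_d,\dots,e_1$ and then tests. Started from $r=0$, it outputs a sign with mean $\xi(\theta-\theta_0)/2$. Given $\xi$, different cycles are independent. Until the last paragraph we evaluate everything at $\theta_0$.

(i) Run $N$ cycles and then reveal, so that $T=N(d+1)+1$. The total score is $\xi/2$ times a sum of $N$ independent fair signs. Hence $FI=N/4$.

The truncated score at a write is zero. At a test it is zero, by symmetry, if the window contains no earlier test. Otherwise only the first test in the window is informative about $\xi$. The window posterior mean $\beta$ of $\xi$ then has $|\beta|\le1/2$, and the score is $\beta y_{t+1}/2$. So $POFI_k\le N/16+O_m(1)$ for $k\le m$. Letting $N\to\infty$ gives $\varepsilon_m(\theta_0)\ge3/(16(d+1))$.

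(ii) We first show that $\Gamma_m(\theta_0)\to\infty$, using a policy under which many windows count the same information. A \emph{probe} is a test made with $r=0$. Its output has mean $\xi q$, where $q=\theta_0/2$. Fix $R$ and choose signs $o_1,\dots,o_R$ with $|o_1+\dots+o_j-qj|\le1$ for all $j\le R$. Take $m$ large and $T=3m$.

Probe until the pattern $o_1,\dots,o_R,-o_1,\dots,-o_R$ first appears, at times $b+1,\dots,b+2R$, say. Then run $n=\lfloor(m-2R)/(d+1)\rfloor$ cycles, write $0$ until time $b+m$, and probe from then on. The event $\{b\le m,\ \xi=1\}$ has probability tending to $1/2$ as $m\to\infty$.

On this event let $t=b+m+j$ with $1\le j\le R$. Let $\Sigma$ be the sum of the $n$ cycle outputs, and $Y_j$ the sum of the first $j$ probe outputs after time $b+m$. The window starts at time $b+j$, and the pattern outputs after that time sum to $-qj+O(1)$. The window log-odds $\Lambda$ of $\xi$ therefore satisfies
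\[
\Lambda=(Y_j-qj)\log\frac{1+q}{1-q}+O(1),\qquad \dot\Lambda=\Sigma+O(R).
\]
All constants in this paragraph depend only on $\theta_0$. The predicted mean of $y_{t+1}$ is $(\theta/2)\tanh(\Lambda/2)$. So $|s_t^m|\ge c'|\Sigma|-O(R)$ whenever $|Y_j-qj|\le2$. Given $b$ and $\xi=1$, this last event is independent of $\Sigma$. It contains the mode of $Y_j$, so it has probability at least $c''/\sqrt j$. Since $\Sigma$ is a sum of $n$ independent fair signs, summing over $j$ gives $\liminf_m POFI_m/T\ge c'''\sqrt R$. As $R$ is arbitrary and $FI\le2\Phi^2T$ by \eqref{trivial} below, $\Gamma_m(\theta_0)\to\infty$.

Each transition probability is affine in $\theta$, and is either identically zero or positive on $(0,1)$. So for a fixed policy and horizon, $FI$ and $POFI_k$ are continuous in $\theta$. Hence $\varepsilon_m$ and $\Gamma_m$ are lower semicontinuous. For each $N$, the set $\bigcup_{m\ge N}\{\varepsilon_m>\delta_m,\ \Gamma_m>N\}$ is therefore open, and it contains every dyadic rational. By Baire's theorem the intersection of these sets remains dense after the countably many non-regular values are removed.
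\end{proof}

\subsection{A destructive measurement}\label{sec:stop}

Let $\xi$ be a fixed uniform sign and $\theta\in(-1,1)$. One control outputs a sign with mean $\xi\theta$. The other outputs $\xi$ and silences the system permanently. Let $\zeta\le\infty$ be the time at which $\xi$ is output.

At $\theta=0$ we have $FI=E[(y_1+\dots+y_{\zeta-1})^2;\ \zeta\le T]$, so $FI_T^*\ge T-1$. For a policy that does not depend on $T$, the Cauchy--Schwarz and Doob inequalities give
\[
FI\le n^2+O(T)\,P(n<\zeta<\infty)^{1/2}\qquad\text{for every }n .
\]
Hence $FI=o(T)$, and Theorem \ref{design}(iii) fails at this parameter value.

\subsection{A mixing chain}\label{sec:sharp}

Fix $\rho\in(0,1)$ and $m$. The state is $(\xi_t,u_{t-1})$ with controls in $\{0,1\}$. Here $\xi_t$ is a chain of signs with $\xi_0$ uniform and $E[\xi_{t+1}|\xi_t]=\tau\xi_t$. The observation $y_t$ is a sign with mean $\theta g_t$, where
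\[
g_t=\tfrac12+\tfrac14\xi_t\quad\text{if }u_{t-1}=0,\qquad g_t=\tfrac12+\tfrac1{16}\tau^{m+1}\quad\text{if }u_{t-1}=1 .
\]
Take $\theta=0$, and let $\xi$ have mean $1/2$ under $\nu$. The original mixing condition holds with $\varsigma^\pm=(1\pm\tau)/2$, which gives the constant $\rho$, and we may take $\Phi=1$.

Each score is $y_{t+1}$ times the predicted mean of $g_{t+1}$. For control $0$ and $t>m$, the exact prediction is $1/2$ and the truncated one is $1/2+\tau^{m+1}/8$. The dynamic program therefore chooses control $0$ at all these times, although control $1$ is better. Under $u_m^*$, both $POFI_m-FI$ and $FI_T^*-FI$ are at least $(T-1-m)\tau^{m+1}/16$.

\section{Discussion}

Mixing determines how quickly truncation becomes accurate. Outside a countable set of parameter values, it is not needed for finite memory to suffice. Any prior without atoms gives that set probability zero.

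The approximation extends to a vector parameter with continuously differentiable probabilities. Apply the proof of Lemma \ref{countable} along coordinate lines and use Fubini's theorem. Then \eqref{scores} holds for every coordinate of the score at almost every $\theta$. By Cauchy--Schwarz, the whole information matrix is approximated uniformly over policies.

Several questions remain. Theorem \ref{design} does not bound the size of the controller, and it does not say that the particular program \eqref{dp} is nearly optimal without mixing. Theorem \ref{limits} does not rule out a rate that holds at almost every $\theta$. Finally, a factor of order $m$ separates Theorem \ref{mix} from the lower bound in Section \ref{sec:sharp}.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Atar, R. and Zeitouni, O. (1997). Exponential stability for nonlinear filtering. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 33.
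\item Bickel, P., Klaassen, C., Ritov, Y. and Wellner, J. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.
\item Birkhoff, G. (1957). Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.} 85.
\item Capp\'e, O., Moulines, E. and Ryd\'en, T. (2005). \emph{Inference in Hidden Markov Models}. Springer.
\item Chatterjee, K., Saona, R. and Ziliotto, B. (2022). Finite-memory strategies in POMDPs with long-run average objectives. \emph{Math. Oper. Res.} 47. arXiv:1904.13360.
\item Chigansky, P. and van Handel, R. (2010). A complete solution to Blackwell's unique ergodicity problem for hidden Markov chains. \emph{Ann. Appl. Probab.} 20.
\item Demirci, Y. E., Kara, A. D. and Y\"uksel, S. (2024). Refined bounds on near optimality finite window policies in POMDPs and their reinforcement learning. arXiv:2409.04351.
\item Golowich, N., Moitra, A. and Rohatgi, D. (2022). Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.
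\item Hooker, G., Lin, K. and Rogers, B. (2015). Control theory and experimental design in diffusion processes. \emph{SIAM/ASA J. Uncertain. Quantif.} 3.
\item Jordan, P. and Kamgarpour, M. (2026). Model-based learning of near-optimal finite-window policies in POMDPs. arXiv:2604.01024.
\item Kara, A. D. and Y\"uksel, S. (2022). Near optimality of finite memory feedback policies in partially observed Markov decision processes. \emph{J. Mach. Learn. Res.} 23.
\item Le Gland, F. and Mevel, L. (2000). Exponential forgetting and geometric ergodicity in hidden Markov models. \emph{Math. Control Signals Systems} 13.
\item Orey, S. (1991). Markov chains with stochastically stationary transition probabilities. \emph{Ann. Probab.} 19.
\item Rosenberg, D., Solan, E. and Vieille, N. (2002). Blackwell optimality in Markov decision processes with partial observation. \emph{Ann. Statist.} 30.
\item Schreiber, S. (1998). On growth rates of subadditive functions for semiflows. \emph{J. Differential Equations} 148.
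\item Shi, Y., Wang, Y., Johansson, K. H. and Rojas, C. R. (2026). Universal quantizer design for identification of systems with memory. arXiv:2611.20836.
\item Sturman, R. and Stark, J. (2000). Semi-uniform ergodic theorems and applications to forced systems. \emph{Nonlinearity} 13.
\item Thorbergsson, L. and Hooker, G. (2012). Experimental design for partially observed Markov decision processes. arXiv:1209.4019.
\item van Handel, R. (2009). The stability of conditional Markov processes and Markov chains in random environments. \emph{Ann. Probab.} 37.
\item Venel, X. and Ziliotto, B. (2016). Strong uniform value in gambling houses and partially observable Markov decision processes. \emph{SIAM J. Control Optim.} 54.
\end{list}

\appendix

\section{Identities and Proofs of the Main Theorems}\label{app:A}

\subsection{Expressing the Score}

The scores are fixed functions of the history, and a randomized policy is a mixture of deterministic ones. It therefore suffices to treat deterministic policies. We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$ and $\osc f=\max f-\min f$.

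Let $z=(\pi,\mu)$ consist of a law on $\mathcal X$ and a tree. Write $P_z$ for the law of the process that starts from $x_0\sim\pi$ and follows $\mu$. Let $\F_t$ be the observed history up to time $t$, and let $\G_t$ also contain $x_{0:t}$. Put $z_t=(\pi_t,\mu_t)$, where $\pi_t$ is the filter and $\mu_t$ is the subtree reached at time $t$. Given $\F_t$, the process from time $t$ onwards has law $P_{z_t}$.

The complete-data score is $S_n=\sum_{t=1}^n\phi_t$, where $\phi_t=\dot M_{a_t}(x_{t-1},x_t)/M_{a_t}(x_{t-1},x_t)$. It is a $\G$-martingale with increments bounded by $\Phi$. Hence $ES_n^2\le\Phi^2n$ and $ES_n^4=O(n^2)$, uniformly in $z$. With $w=a_1\cdots a_n$, differentiating the sum over hidden paths gives Fisher's identities
\[
\sigma_n:=E_z[S_n|w]=\frac{\pi\dot M_w\one}{\pi M_w\one},\qquad
Z_n:=E_z[S_n|w,x_0,x_n]=\frac{\dot M_w(x_0,x_n)}{M_w(x_0,x_n)} .
\]
Suppose time is cut into blocks, and we condition on all the letters and on the states at the cut points. The hidden paths in different blocks are then independent. The conditional mean of $\sum\phi_t$ over a block is the variable $Z$ of that block.

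Conditioning on the first observation gives a starting law proportional to $\nu_0(x)p(y|x,\theta)$, or to $\nu(x)p(y|x,\theta)$ in a window. This adds to the complete-data score a centred term $h(x_0)$ with $Eh^2\le\Phi^2$. Since the $s_t$ are martingale differences,
\begin{equation}\label{trivial}
FI=E\Big(\sum_{t<T}s_t\Big)^2\le\Phi^2(T+1)\le2\Phi^2T .
\end{equation}

The statistics with mean zero from every initial state form the space
\[
\mathcal N_n(\mu)=\Big\{f:W_n(\mu)\to\mathbb R\ :\ \sum_w f(w)M_w\one=0\Big\}.
\]
Define the least squares error
\[
G_n(z)=\min_{f\in\mathcal N_n(\mu)}E_z(Z_n-f)^2\ \le\ \Phi^2n .
\]

\begin{proposition}\label{key}
If $\theta$ is regular, then $\sup_zG_n(z)/n\to0$.
\end{proposition}

This is proved in Appendix \ref{app:B}.

\subsection{Regular Values}\label{sec:reg}

\begin{lemma}\label{countable}
All but countably many $\theta$ are regular.
\end{lemma}

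\begin{proof}
Consider the matrix whose columns are the vectors $M_w\one$ for all words $w$. It has countably many minors. A point at which a minor vanishes and has nonzero derivative is an isolated zero of that minor. So there are only countably many such points in all. Let $\theta$ be none of them.

Take $\mu$ and $v\ne0$ as in Definition \ref{regular}. Let $\beta_w$ be the restriction of $M_w\one$ to the support of $v$. Choose $w_1,\dots,w_r\in W(\mu)$ so that the $\beta_{w_i}$ form a basis, at $\theta$, of the span of $\{\beta_w:w\in W(\mu)\}$. For $w\in W(\mu)$ write $\beta_w=\sum_ic_i\beta_{w_i}$ at $\theta$, and keep the $c_i$ constant. The coordinates of
\[
\beta_{w_1}\wedge\dots\wedge\beta_{w_r}\wedge\beta_w=\beta_{w_1}\wedge\dots\wedge\beta_{w_r}\wedge\Big(\beta_w-\sum_ic_i\beta_{w_i}\Big)
\]
are minors that vanish at $\theta$, so their derivatives vanish there too. Since the last factor on the right is zero at $\theta$, this says that $\dot\beta_w-\sum_ic_i\dot\beta_{w_i}$ lies in the span of the $\beta_{w_i}$. The vector $v$ annihilates that span, so $v\dot\beta_w=\sum_ic_iv\dot\beta_{w_i}$.

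By linear independence we can choose $v'$ on the support of $v$ with $v'\beta_{w_i}=v\dot\beta_{w_i}$ for each $i$. Then $v'\beta_w=v\dot\beta_w$ for all $w\in W(\mu)$.
\end{proof}

\subsection{Bounds on Fisher Information}\label{sec:bounds}

Let $\theta$ be regular and fix $\eta>0$. Apply Proposition \ref{key} with $\pi$ uniform and tolerance $\eta/K$. This gives a length $\ell$ and functions $f_\mu\in\mathcal N_\ell(\mu)$ with
\[
E_{(\delta_x,\mu)}(Z_\ell-f_\mu)^2\le\eta\ell\qquad\text{for all }x\text{ and }\mu .
\]
Only the first $\ell$ levels of $\mu$ matter, so we may assume $|f_\mu|\le\bar f$ for a single constant $\bar f$.

Cut time into the blocks $[j\ell,(j+1)\ell]$. Let $f^{(j)}$ be $f_{\mu_{j\ell}}$ evaluated at the letters of block $j$, and let $Z^{(j)}$ be the variable $Z$ of that block.

\begin{lemma}\label{block}
Fix a history up to time $b$. Start $x_b$ from the law proportional to $\hat\nu(x)p(y_b|x,\theta)$, where $\hat\nu$ does not depend on $\theta$, and follow $\mu_b$ until time $b'$. Let $\hat E$ and $\hat s_t$ be the expectation and the one-step scores of this model. If the step from $t$ to $t+1$ lies in a block $j$ contained in $[b,b']$, put
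\[
\hat\Delta_t=\hat E[f^{(j)}|\F_{t+1}]-\hat E[f^{(j)}|\F_t],
\]
and otherwise put $\hat\Delta_t=0$. Then
\[
\sum_{t=b}^{b'-1}\hat E(\hat s_t-\hat\Delta_t)^2\le\eta(b'-b)+2\ell\Phi^2 .
\]
\end{lemma}

\begin{proof}
The $\hat s_t-\hat\Delta_t$ are martingale differences, so the left side is the second moment of their sum. Each $f^{(j)}$ has mean zero given $\G_{j\ell}$, so $\sum_t\hat\Delta_t=\sum_jf^{(j)}$. By Fisher's identities, $\sum_t(\hat s_t-\hat\Delta_t)$ is the conditional mean, given the letters, of
\[
h(x_b)+{\sum}'\phi_t+\sum_j\big(Z^{(j)}-f^{(j)}\big).
\]
Here $\sum'$ runs over the at most $2\ell-2$ steps outside complete blocks. Each term has mean zero given the full past at its starting time. The terms are therefore orthogonal, and adding their second moments gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{approx}]
The first assertion is Lemma \ref{countable}. For the second, apply Lemma \ref{block} to the true model on $[0,T]$, and call its increments $\Delta_t$. Then $|\Delta_t|\le2\bar f$ and
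\begin{equation}\label{e1}
\sum_{t<T}E(s_t-\Delta_t)^2\le\eta T+2\ell\Phi^2 .
\end{equation}

Now fix $1\le b<T$ and put $b'=\min(b+m+1,T)$. Let $\nu^y(x)\propto\nu(x)p(y|x,\theta)$, and let $1/C$ be the least positive value of any $\nu^y(x)$. Condition on $\F_b$. Write $P$ for the true law of the future, and $P'$ for its law when $x_b\sim\nu^{y_b}$. Since $\nu$ has full support, $\pi_b\le C\nu^{y_b}$ and so $P\le CP'$. The one-step scores of $P'$ are the $s_t^{t-b}$. Call its increments $\Delta_t^b$. Lemma \ref{block} gives
\begin{equation}\label{e2}
\sum_{t=b}^{b'-1}E(s_t^{t-b}-\Delta_t^b)^2\le C\big(\eta(m+1)+2\ell\Phi^2\big).
\end{equation}

Next we compare $\Delta_t$ with $\Delta_t^b$. For a block $j$ inside $[b,b']$, consider the laws of its letters given $\F_{j\ell}$ under $P$ and under $P'$. Let $\kappa_j$ be the expected Kullback--Leibler divergence of the first from the second. By the chain rule, $\sum_j\kappa_j\le\log C$. The chain rule and Pinsker's inequality also give, for each time $t$ in the block,
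\[
E\big(E[f^{(j)}|\F_t]-E'[f^{(j)}|\F_t]\big)^2\le2\bar f^{\,2}\kappa_j .
\]
So each step in the block has $E(\Delta_t-\Delta^b_t)^2\le8\bar f^{\,2}\kappa_j$. On the at most $2\ell$ remaining steps, $\Delta_t^b=0$. Hence
\begin{equation}\label{e3}
\sum_{t=b}^{b'-1}E(\Delta_t-\Delta_t^b)^2\le8\ell\bar f^{\,2}(1+\log C).
\end{equation}

Put $D_k=\sum_{t<T}E(s_t-s_t^k)^2$. Substituting $b=t-k$ gives
\[
\sum_{k=0}^mD_k=\sum_{b=1}^{T-1}\sum_{t=b}^{b'-1}E(s_t-s_t^{t-b})^2 .
\]
Each $t$ occurs at most $\min(m+1,T)$ times on the right. Combining \eqref{e1}--\eqref{e3},
\[
\frac1{(m+1)T}\sum_{k=0}^mD_k\le3(1+C)\eta+\frac{6(1+C)\ell\Phi^2+24\ell\bar f^{\,2}(1+\log C)}{m+1}.
\]
The right side does not depend on $T$ or on the policy. Letting $m\to\infty$ and then $\eta\to0$ proves \eqref{scores}. Finally, $|FI-POFI_k|\le2\sqrt{FI\cdot D_k}+D_k$. So \eqref{trivial} and Jensen's inequality give $\varepsilon_m(\theta)\to0$.
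\end{proof}

\subsection{Best Possible Fisher Information}\label{sec:best}

We use the following published result. Consider any finite POMDP with a given initial law and a reward $r_t$ that is a function of the state and control. The optimal value of $E[T^{-1}\sum_{t<T}r_t]$ converges to a limit $v_\infty$ (Rosenberg et al., 2002). For each $\epsilon>0$, some finite-state controller has $E[\liminf_TT^{-1}\sum_{t<T}r_t]\ge v_\infty-\epsilon$ (Chatterjee et al., 2022, building on Venel and Ziliotto, 2016).

\begin{proof}[Proof of Theorem \ref{design}]
Part (i) follows from $|FI-\overline{POFI}_m|\le\varepsilon_mT$.

For the other parts, enlarge the hidden state to $(x_t,y_{(t-m):t},u_{(t-m):(t-1)})$, padded arbitrarily at the start. Add one initial stage that emits $y_0$. This is a finite POMDP with the same policies as before. For $t>m$, the conditional mean of $(m+1)^{-1}\sum_{k\le m}(s_t^k)^2$ given $\G_t$ and $u_t$ is a fixed function of the enlarged state and the control. Take this function as the reward, with value zero where it is undefined.

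The expected total reward $J_T$ differs from $\overline{POFI}_m$ only through the first $m+1$ steps and the added stage. So $|FI-J_T|\le\varepsilon_mT+O_m(1)$, uniformly over policies. Both the upper and the lower limit of $FI_T^*/T$ therefore lie within $\varepsilon_m$ of the value $v_\infty$ of this POMDP. Since $\varepsilon_m\to0$, this proves (ii).

By Fatou's lemma, some finite-state controller has $\liminf J_T/T\ge v_\infty-\epsilon/2$. For this controller, $\limsup(FI_T^*-FI)/T\le2\varepsilon_m+\epsilon/2$. Choosing $m$ with $\varepsilon_m<\epsilon/4$ proves (iii).
\end{proof}

\subsection{Bounds under Mixing}\label{sec:mixproof}

\begin{proof}[Proof of Theorem \ref{mix}]
Suppose two distinct laws have $dP/dQ\in[\alpha,\beta]$ with $\beta/\alpha\le(1-\rho)^{-2}$. Bounding the convex function $(x-1)_+$ by its chord, and using $1+\alpha\beta\ge2\sqrt{\alpha\beta}$, gives
\begin{equation}\label{birk}
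\|P-Q\|\le\frac{(\beta-1)(1-\alpha)}{\beta-\alpha}\le\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}\le\tau .
\end{equation}
We discard letters with $M_a=0$. By Assumption \ref{A}, every remaining word has positive probability from every state.

\emph{Scores.} Fix a history up to time $t$ and a next letter $a$. Let $Q$ be the conditional law of $x_{0:t}$ given the history. It is Markov, with kernels
\[
F_i(x,x')\propto M_{a_i}(x,x')\,(M_{a_{i+1}\cdots a_t}\one)(x').
\]
By \eqref{birk}, each $F_i$ contracts total variation by the factor $\tau$.

Rescale $M_a\one$ to a function $\psi$ with values in $[1-\tau,1+\tau]$. This is possible because $(1-\tau)/(1+\tau)=1-\rho$. Put $\chi=\dot M_a\one/M_a\one$ entrywise, and $\phi_0=\partial_\theta\log p(y_0|x_0)$. Differentiating the predictive probability $E_Q[(M_a\one)(x_t)]$ gives
\begin{equation}\label{rep}
s_t=\frac{E_Q[(\chi\psi)(x_t)]+\sum_{i=0}^t\cov_Q(\phi_i,\psi_i(x_i))}{E_Q\psi(x_t)},\qquad \psi_i=F_{i+1}\cdots F_t\psi .
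\end{equation}
We have $\osc\psi_i\le2\tau^{t-i+1}$ and $|\cov(f,g)|\le\frac14\osc f\osc g$. So the $i$th covariance is at most $\Phi\tau^{t-i+1}$ in absolute value. It follows that $|s_t|\le2\Phi(1-\tau)^{-2}$.

Let $t>m$ and $b=t-m$. Formula \eqref{rep} also gives $s_t^m$, using the window law $Q'$ of $x_{b:t}$. The sum then starts at $i=b$, and $\phi_b$ is replaced by $\partial_\theta\log p(y_b|x_b)$. Thus $s_t^m$ obeys the same bound. After time $b$ the laws $Q$ and $Q'$ have the same kernels, so their marginals at time $i$ differ by at most $\tau^{i-b}$. We compare the two formulas term by term.
\begin{itemize}
\item The first terms of the numerators differ by at most $4\Phi\tau^m$.
\item The covariances with $i\le b$ contribute at most $2\Phi\tau^{m+1}/(1-\tau)$ in all.
\item For $i>b$, the two laws of $(x_{i-1},x_i)$ differ by at most $\tau^{i-1-b}$. Write $\cov(f,g)=\frac12E(f-f')(g-g')$ with an independent copy. This shows that the covariances differ by at most $2\tau^{i-1-b}\osc\phi_i\osc\psi_i\le8\Phi\tau^m$.
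\item The denominators are at least $1-\tau$ and differ by at most $2\tau^{m+1}$.
\end{itemize}
Hence $|s_t-s_t^m|\le12\Phi(m+1)\tau^m(1-\tau)^{-3}$, and so $|s_t^2-(s_t^m)^2|\le48c(m+1)\tau^m$. Summing over $m<t<T$ proves the first inequality.

\emph{The dynamic program.} If $4(m+1)\tau^m>1-\tau$, the second inequality follows from \eqref{trivial}. So suppose $4(m+1)\tau^m\le1-\tau$. The rewards in \eqref{dp} lie in $[0,\bar r]$, where $\bar r=4\Phi^2(1-\tau)^{-4}$. By the comparison of $Q$ and $Q'$ above, the exact and truncated predictive laws differ by at most $\tau^m$.

Let $\omega=\max_t\osc V_t$. If $t+m+1\ge T$, then $\osc V_t\le(m+1)\bar r$. Otherwise take two histories up to time $t$. From both, follow for $m+1$ steps the tree that \eqref{dp} prescribes for the first. By \eqref{birk}, the two true laws of $(x_{t+1},y_{t+1})$ differ by at most $\tau$. The same then holds for the true laws of the next $m+1$ observations. Replacing exact by truncated predictions changes each of these laws by at most $(m+1)\tau^m$. The resulting laws differ by at most $(1+\tau)/2$, and the new observations determine the argument of $V_{t+m+1}$. Thus
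\[
\omega\le(m+1)\bar r+\frac{1+\tau}2\,\omega,\qquad\text{so}\qquad \omega\le\frac{2(m+1)\bar r}{1-\tau}.
\]

Replacing $\tilde E$ by the true conditional expectation in one step of \eqref{dp} therefore changes its value by at most $\gamma:=(\bar r+\omega)\tau^m\le12c(m+1)\tau^m$. Telescoping gives $POFI_m\le EV_0+T\gamma$ for every policy, and $POFI_m\ge EV_0-T\gamma$ for $u_m^*$. Together with the first inequality, this bounds the loss by $(24+96)c\,T(m+1)\tau^m$.
\end{proof}

\section{HMM Theory without Mixing}\label{app:B}

This appendix proves Proposition \ref{key}. Since $\sigma_n=E_z[Z_n|w]$,
\begin{equation}\label{split}
G_n(z)=\min_{f\in\mathcal N_n(\mu)}E_z(\sigma_n-f)^2+E_z(Z_n-\sigma_n)^2 .
\end{equation}
We bound the first term for each fixed $z$, and the second for stationary experiments. Compactness then makes the bound uniform.

The first step is the usual projection off a nuisance parameter (Bickel et al., 1993), which here is the initial law. The second treats the conditioned chain as a Markov chain in a random environment, as in Orey (1991) and van Handel (2009); see Chigansky and van Handel (2010) for stationary filters that do not forget. A related partition of the support of the filter appears in Chatterjee et al.\ (2022). The last step is the semi-uniform subadditive argument of Schreiber (1998) and Sturman and Stark (2000). We prove each statement in the form needed.

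\subsection{The Initial Law as a Nuisance Parameter}

\begin{lemma}\label{nuis}
For every $z=(\pi,\mu)$, $\min_{f\in\mathcal N_n(\mu)}E_z(\sigma_n-f)^2=o(n)$.
\end{lemma}

\begin{proof}
Let $H_n$ be the space of row vectors $v$ such that $vM_w\one=0$ for every $w\in W_n(\mu)$ with $\pi M_w\one=0$. For $v\in H_n$ put $L_n^v=vM_w\one/\pi M_w\one$.

A function $L$ of $w$ is orthogonal to $\mathcal N_n(\mu)$ in $L^2(P_z)$ exactly when the vector $(L(w)\pi M_w\one)_w$ is orthogonal to $\mathcal N_n(\mu)$ in the Euclidean sense. This means that it equals $(vM_w\one)_w$ for some $v$. So the orthogonal complement of $\mathcal N_n(\mu)$ is $\{L_n^v:v\in H_n\}$. The distance from $\sigma_n$ to $\mathcal N_n(\mu)$ is therefore $E_z[S_nL_n^{v_n}]$ for some $v_n\in H_n$ with $\|L_n^{v_n}\|_2\le1$. We must show that this is $o(\sqrt n)$.

Every extension of a word of probability zero has probability zero. So the spaces $H_n$ decrease, and they equal a fixed space $H$ for large $n$. For $v\in H$ the sequence $L_n^v$ is a martingale with $E|L_n^v|\le\sum_x|v(x)|$. It thus converges almost surely, to $L^v$ say.

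The kernels $\{v\in H:L_n^v=0\}$ also decrease, so they are constant from some $n_0$ on. For large $n$, choose $v_n$ in a fixed complement of this kernel in $H$. On that complement $v\mapsto\|L_{n_0}^v\|_2$ is a norm, and $\|L_{n_0}^{v_n}\|_2\le\|L_n^{v_n}\|_2\le1$. So every subsequence has a further subsequence along which $v_n$ converges to some $v$. Along it, $L_n^{v_n}\to L^v$ in probability. The $L^2$ bound gives $L^v\in L^2$ and convergence in $L^{4/3}$.

Now $S_n/\sqrt n$ is bounded in $L^4$. It tends weakly to zero in $L^2$, because $E[S_nY]$ is eventually constant for bounded $\G_t$-measurable $Y$. Hence $E[S_nL_n^{v_n}]/\sqrt n\to0$ along the subsequence, and therefore along the whole sequence.
\end{proof}

\subsection{Stationary Experiments}

Give the set of trees the product topology. The pairs $z$ then form a compact metrizable space, on which $(z_t)$ is a Markov chain. This chain is Feller. Indeed, the probability of each observation is continuous in $z$, and the updated pair is continuous wherever that probability is positive.

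Let $\lambda$ be any invariant law of this chain. Under $\int P_z\,\lambda(dz)$ the process $(z_t,x_t,a_{t+1})$ is stationary, and we extend it to $t\in\mathbb Z$. From now on $\F_t$ is generated by all $z_r$ and $a_r$ with $r\le t$.

Let $A_t$ be the support of $\pi_t$. For $j\in A_t$ and $i\in A_{t-1}$ define the backward kernels
\[
B_t(j,i)=\frac{\pi_{t-1}(i)M_{a_t}(i,j)}{(\pi_{t-1}M_{a_t})(j)},\qquad B_{t,r}=B_tB_{t-1}\cdots B_{r+1}.
\]
We use two facts. First, given $\F_t$, the process from time $t$ has law $P_{z_t}$. Second, given $\F_n$ with $n\le\infty$, the hidden states up to time $n$, read backwards, form a Markov chain with kernels $B_t$. Both follow from Bayes' formula for the process started at $z_{-N}$, together with martingale convergence.

Call $i\in A_r$ an \emph{ancestor} of $j\in A_t$ if $r\le t$ and $B_{t,r}(j,i)>0$, and a \emph{parent} if also $r=t-1$. Every state in $A_t$ has a parent. For $j,j'\in A_t$, write $j\sim j'$ if they have a common ancestor. They then have one at every sufficiently early time. This relation is $\F_t$-measurable.

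\begin{lemma}\label{classes}
Almost surely $\sim$ is an equivalence relation on each $A_t$, and taking parents gives a bijection from the classes of $A_t$ to the classes of $A_{t-1}$.
\end{lemma}

\begin{proof}
We first claim that two ancestors $i,i'\in A_r$ of the same state $j\in A_t$ satisfy $i\sim i'$. Let $(x'_n)$ be a copy of the hidden path, conditionally independent of $(x_n)$ given $\F_\infty$. The joint process is stationary. By Poincar\'e recurrence, almost surely on $\{x_t=x_t'\}$ the two paths also meet at arbitrarily early times.

Let $D\in\F_t$ be the event that $i$ and $i'$ are ancestors of $j$ but $i\not\sim i'$. A meeting before time $r$ would provide a common ancestor of $x_r$ and $x_r'$. So
\begin{align*}
0&=P(D,\ x_t=x_t'=j,\ x_r=i,\ x_r'=i')\\
&=E\big[1_D\,P(x_t=j|\F_\infty)^2B_{t,r}(j,i)B_{t,r}(j,i')\big]
\ \ge\ E\big[1_D\,\pi_t(j)^2B_{t,r}(j,i)B_{t,r}(j,i')\big],
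\end{align*}
by Jensen's inequality given $\F_t$. The last integrand is positive on $D$. Hence $P(D)=0$, which proves the claim.

Suppose $j\sim j'\sim j''$. At one early time, choose a common ancestor $i$ of $j,j'$ and a common ancestor $i'$ of $j',j''$. Both are ancestors of $j'$, so $i\sim i'$. Hence $j\sim j''$, and $\sim$ is an equivalence relation.

By the claim, all parents of a given state are equivalent. Also, two states are equivalent exactly when some parent of one is equivalent to some parent of the other. So taking parents is a well-defined injection on classes. The number of classes is thus nonincreasing in $t$. It is also stationary, so it is constant and the injection is a bijection.
\end{proof}

Label the classes of $A_0$ in order of their least elements, and carry the labels forward by these bijections. Write $A_t^k$ for the classes. The label $J$ of the class containing $x_t$ is the same for all $t\ge0$.

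\begin{lemma}\label{between}
If $\theta$ is regular, then $\sup_n\big|E[S_n|\F_n,J]-\sigma_n\big|<\infty$ almost surely.
\end{lemma}

\begin{proof}
Put $\alpha_t^k=\pi_t(A_t^k)=P(J=k|\F_t)$, with value $0$ for unused labels. These are martingales for $t\ge0$. The sum $\sum_k(\alpha_t^k)^2$ does not depend on the labelling, so it is stationary. Therefore
\[
E\sum_k(\alpha_t^k-\alpha_0^k)^2=E\sum_k(\alpha_t^k)^2-E\sum_k(\alpha_0^k)^2=0 .
\]
Let $\pi^k=\pi_0(\cdot\,|A_0^k)$. By Bayes' formula, almost surely $\pi^kM_w\one=\pi_0M_w\one$ for every $w\in W(\mu_0)$ of positive probability. For the other words both sides vanish.

Apply Definition \ref{regular} to $v=\pi^k-\pi_0$. It gives a vector $v'$ supported in $A_0$ and independent of $n$. On $\{J=k\}$,
\[
\big|E[S_n|\F_n,J]-\sigma_n\big|=\frac{|v\dot M_w\one|}{\pi_0M_w\one}=\frac{|v'M_w\one|}{\pi_0M_w\one}\le\max_{x\in A_0}\frac{|v'(x)|}{\pi_0(x)} .\qedhere
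\]
\end{proof}

\subsection{Bounds on the Score within a Class}

\begin{lemma}\label{within}
If $\theta$ is regular and $\lambda$ is invariant, then $\int E_z(Z_n-\sigma_n)^2\lambda(dz)=o(n)$.
\end{lemma}

\begin{proof}
Define the Dobrushin coefficient within classes by
\[
\delta(r,t)=\max_{j,j'\in A_t,\ j\sim j'}\|B_{t,r}(j,\cdot)-B_{t,r}(j',\cdot)\|\le1 .
\]
The kernels map each class into a single class, so $\delta$ is submultiplicative over adjacent intervals. Equivalent states have common ancestors at all early times. So almost surely $\delta(-k,0)\le1-1/k$ for some $k$.

For each $k$, apply the ergodic theorem to the $k$-step shift and to its inverse. Almost surely on the event $\{\delta(-k,0)\le1-1/k\}$, the integers $l$ with $\delta((l-1)k,lk)\le1-1/k$ have positive density in both directions. Consequently
\[
D_-=\sum_{r\le0}\delta(r,0)<\infty,\qquad D_+=\sum_{t\ge0}\delta(0,t)<\infty\qquad\text{almost surely.}
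\]

We first reveal the final state. Given $\F_n$, changing $x_n$ within its class changes the conditional law of $(x_{t-1},x_t)$ by at most $\delta(t,n)$. Hence
\begin{equation}\label{end}
\big|E[S_n|\F_n,x_n]-E[S_n|\F_n,J]\big|\le2\Phi\sum_{t\le n}\delta(t,n).
\end{equation}
The right side has the law of $2\Phi D_-$.

We next reveal the initial state. By the backward Markov property,
\[
E[\phi_t|\F_n,x_n,x_0=i]-E[\phi_t|\F_n,x_n]=\frac{\cov\big(\phi_t,B_{t-1,0}(x_{t-1},i)\,\big|\,\F_n,x_n\big)}{B_{n,0}(x_n,i)} .
\]
Under this conditioning $x_{t-1}$ ranges over one class. So the covariance is at most $\Phi\,\delta(0,t-1)$ in absolute value. Summing over $t$,
\begin{equation}\label{start}
\big|Z_n-E[S_n|\F_n,x_n]\big|\le\frac{\Phi D_+}{B_{n,0}(x_n,x_0)},\qquad\text{and}\qquad E\frac1{B_{n,0}(x_n,x_0)}\le K .
\end{equation}

By \eqref{end}, \eqref{start} and Lemma \ref{between}, the variables $Z_n-\sigma_n$ are bounded in probability. Both $Z_n$ and $\sigma_n$ are conditional means of $S_n$, so their fourth moments are $O(n^2)$. Thus $(Z_n-\sigma_n)^2/n$ is uniformly integrable and tends to zero in probability. Its mean therefore tends to zero.
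\end{proof}

\subsection{Uniformity over Policies}

\begin{proof}[Proof of Proposition \ref{key}]
The function $G_n$ depends only on the first $n$ levels of $\mu$, and it is an infimum of linear functions of $\pi$. So it is upper semicontinuous. We claim that
\begin{equation}\label{sub}
G_{n+k}(z)\le G_n(z)+E_zG_k(z_n).
\end{equation}
Let $f$ attain $G_n(z)$. For each $w\in W_n(\mu)$, let $f_w$ attain $G_k$ at the pair reached after $w$, with $f_w=0$ if $w$ has probability zero. The function $ww'\mapsto f(w)+f_w(w')$ lies in $\mathcal N_{n+k}(\mu)$.

Let $Z'$ be the variable $Z$ of the block $[n,n+k]$. Then $Z_{n+k}-f-f_w$ is the conditional mean of $(Z_n-f)+(Z'-f_w)$ given $ww'$, $x_0$ and $x_{n+k}$. The first summand is $\G_n$-measurable and the second has mean zero given $\G_n$. They are therefore orthogonal, and \eqref{sub} follows from Jensen's inequality.

Iterate \eqref{sub} with blocks of length $k$, and average over the $k$ possible offsets. This gives
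\[
G_n(z)\le2k\Phi^2+\frac1k\sum_{t<n}E_zG_k(z_t).
\]
Suppose that $G_{n_j}(z^j)\ge\epsilon n_j$ for some $\epsilon>0$, some pairs $z^j$ and some $n_j\to\infty$. Let $\lambda_j$ be the average over $t<n_j$ of the law of $z_t$ under $P_{z^j}$. By compactness and the Feller property, a subsequence converges weakly to an invariant law $\lambda$. Since $G_k$ is bounded and upper semicontinuous, along that subsequence
\[
\epsilon\le\limsup_j\frac1k\int G_k\,d\lambda_j\le\frac1k\int G_k\,d\lambda\qquad\text{for every }k .
\]
By \eqref{split}, the right side tends to zero as $k\to\infty$. For the first term this follows from Lemma \ref{nuis} and bounded convergence, and for the second from Lemma \ref{within}. This contradiction proves the proposition.
\end{proof}

\end{document}
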